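# The Worst-Case Cost of One Hidden Word in Constituency Parsing

Claude

*Autonomous unpublished manuscript*

## Abstract

A syntactic distance parser assigns a number to each gap between adjacent words and reads a tree off the order of these numbers. Li and Risteski (2021) proved that distances with full context can represent the parses of every probabilistic context-free grammar (PCFG), and that distances whose context is bounded on one side cannot. They left open whether the whole sentence is needed.

We determine the worst-case accuracy for every choice of the words that each distance sees. Fix the sentence length $n$, and suppose that exactly $k$ distances miss at least one word. In the worst case over PCFGs in Chomsky normal form, the best achievable probability of recovering the parse is exactly $1/C_k$, where $C_k$ is the $k$-th Catalan number. So when the vocabulary is unrestricted, missing one word costs as much as missing all of them.

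A bounded vocabulary changes the answer. With $q$ terminals and at most one hidden position per distance, a checksum always achieves accuracy $1/q$. Our main result is an explicit unambiguous PCFG, with $q$ terminals and $O(n^4)$ rules, showing that this is asymptotically optimal. For fixed $q$, if $\omega(\sqrt n)$ distances each miss a word, at any positions fixed in advance, the accuracy on this grammar is at most $1/q+o(1)$.

## 1 Introduction

Many neural parsers produce a tree through one real number per gap, called a syntactic distance (Shen et al., 2018a,b, 2019). When these numbers are a by-product of predicting words, they are computed without access to part of the sentence. A left-to-right language model hides a suffix. A model that predicts a word from both sides, such as context2vec (Melamud et al., 2016) or BERT at a masked position (Devlin et al., 2019), may hide just one word.

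Following a suggestion of Htut et al. (2018), Li and Risteski (2021) showed that hiding a suffix is a real obstacle. For every look-ahead bound and every $\epsilon>0$, they constructed a PCFG on which no left-to-right distance finds the right parse with probability $\epsilon$. They also showed that full context always suffices, and remarked that their theorem does not identify the minimal sufficient context. We ask:

*How little has to be hidden before distances fail, and exactly how badly do they fail?*

Their counterexample uses one decisive word that all the relevant distances miss. That argument is unavailable when each distance misses a different word, because any two distances then see the whole sentence between them. Such distances can also coordinate, as in a hat-guessing game, so that they are all right on the same sentences.

We show that one hidden word per distance is nevertheless as harmful, in the worst case, as having no context at all. We also determine how much coordination helps. Over a vocabulary of size $q$ it guarantees accuracy $1/q$, and on an explicit grammar of polynomial size it achieves asymptotically nothing more.

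These are worst-case statements about representation. Our grammars are artificial, and we make no claim about accuracy on natural language.

## 2 Overview of Results

Fix a sentence length $n$. A *mask* lists, for each gap $t$, the positions hidden from the distance $d_t$. The gap is *masked* if at least one position is hidden. Apart from this restriction, $d_t$ is an arbitrary function. All PCFGs are in Chomsky normal form, and *accuracy* is the probability of recovering the entire unlabeled tree of a sentence of length $n$.

### 2.1 Syntactic distance

Write $C_k=\frac1{k+1}\binom{2k}{k}$.

**Theorem** (Informal, arbitrary masks). *If a mask has $k$ masked gaps, then accuracy $1/C_k$ is achievable on every PCFG, and no larger number is. If all gaps are masked, the corresponding value for the expected F1 score is exactly $2/(n+1)$.*

In particular, a mask can represent every PCFG if and only if at most one gap is masked. This answers the question about minimal context.

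The left-to-right counterexample of Li and Risteski has accuracy at most $1/k$, where $k$ is its number of masked gaps. The theorem shows that this can be lowered to $1/C_k=\Theta(k^{3/2}4^{-k})$ and no further. For that particular mask, the lower value can also be reached by giving their grammar one final word per tree. The new point is that it holds for every mask. Formal statements are in Section 5.

The hard grammars in this theorem are random, have exponentially many rules, and use a large vocabulary. Our main result gives small explicit grammars and finds the role of the vocabulary.

**Theorem** (Informal, fixed vocabulary). *If each distance misses at most one position, then accuracy $1/q$ is achievable on every PCFG with $q$ terminals. Conversely, there is an explicit unambiguous PCFG with $q$ terminals and $O(n^4)$ rules on which, for every mask with $k\ge1$ masked gaps, the accuracy is at most*
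$$\frac1q+O\!\left(\left(q^4\sqrt n/k\right)^{c}\right),\qquad c=2^{-13}.$$

Suppose every distance misses exactly one word. To force the accuracy down to $\epsilon$, a grammar needs at least $1/\epsilon$ terminals. By the second half of the theorem, $\lceil2/\epsilon\rceil$ terminals and $\mathrm{poly}(1/\epsilon)$ rules suffice. The exponent $c$ is tiny, so this bound is of asymptotic interest only. See Section 6.

### 2.2 Transition-based parsing

A transition-based parser also sees its own earlier actions. For unlabeled transitions this does not improve the worst case.

**Theorem** (Informal, transitions). *For top-down parsers with unlabeled transitions that leave at least one word unread at every step, the worst-case accuracy is exactly $1/C_{n-1}$.*

See Section 7.

### 2.3 The counterexample family

The obstruction already appears with three words over $\{0,1\}$. Let a sentence be left-branching when it has an even number of ones, and right-branching otherwise. Let $d_2$ see only $w_1w_2$, and let $d_3$ see only $w_2w_3$. Parsing $000$, $100$, $101$ and $001$ correctly would require
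$$d_2(000)<d_3(000)=d_3(100)<d_2(100)=d_2(101)<d_3(101)=d_3(001)<d_2(001)=d_2(000),$$
which is impossible. We want a grammar in which every set of sentences with probability noticeably above $1/q$ contains such a cycle of inequalities, whatever the mask.

**Definition 2.1** (Residue-branching PCFG). Let $q\ge2$, $n\ge\max(q,7)$ and $m=\lceil\sqrt n\rceil$. Let $P$ be the smallest prime with $P>n$ and $P\equiv3\pmod 4$. Then $P\le2n$ (Breusch, 1932). The terminals are $\Sigma=\{0,\dots,q-1\}$, and for $w\in\Sigma^n$ we put
$$h(w)=\sum_{i=1}^n i\,w_i \bmod P.$$
Cut the positions into at most $m$ consecutive *blocks* of $m$ words, numbered $\ell=1,2,\dots$. The last block may be shorter. For $X\in\mathbb F_P$, define the tree $T_X$ as follows:

- each block is a constituent, and the blocks are joined in right-branching order;
- block $\ell$ is left-branching if $X^2+\ell^2$ is a square modulo $P$, and right-branching otherwise.

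For a node $Y$ of $T_X$ and $r\in\mathbb F_P$, let $N(Y,r)$ count the ways to fill the positions under $Y$ so that their contribution to $h$ is $r$. The grammar $G_{q,n}$ has a start symbol $S$, and a non-terminal $[X,Y,r]$ for each non-root node $Y$ of $T_X$ and each $r$ with $N(Y,r)>0$. Writing $Y_L,Y_R$ for the children of $Y$, its rules are

$$
\begin{aligned}
S&\to[X,Y_L,r']\,[X,Y_R,X-r'] && \text{w. prob. } N(Y_L,r')N(Y_R,X-r')/q^n && (Y\text{ the root of }T_X),\\
[X,Y,r]&\to[X,Y_L,r']\,[X,Y_R,r-r'] && \text{w. prob. } N(Y_L,r')N(Y_R,r-r')/N(Y,r) && (Y\text{ internal}),\\
[X,Y,ia]&\to a && \text{w. prob. } 1 && (Y\text{ the }i\text{-th leaf},\ a\in\Sigma).
\end{aligned}
$$

There are $O(nP^3)=O(n^4)$ rules. In a derivation of $w$, the value $X$ must equal $h(w)$, and each $r$ must equal the contribution of the words below its node. So $w$ has exactly one parse, of shape $T_{h(w)}$. The product of the rule probabilities telescopes to $q^{-n}$, so sentences are uniform on $\Sigma^n$.

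## 3 Related Works

The closest work is Li and Risteski (2021), whose setting we adopt. We know of no earlier bound for masks in which different distances miss different words. Dyer et al. (2019) found a separate limitation: a commonly used decoder cannot output all binary trees. The decoder considered here can. Gaddy et al. (2018) and Kitaev and Klein (2018) measured the effect of truncated context on supervised parsers. With access to the whole input, transformers can implement the inside-outside algorithm (Zhao et al., 2023) and, given suitable resources, recognize context-free languages (Jerad et al., 2026).

Computation by parties who each miss one input is the number-on-the-forehead model of Chandra et al. (1983). Our checksum strategy is the standard modular-sum device from hat-guessing games (see Butler et al., 2008).

Babai et al. (1992) proved lower bounds in that model by combining repeated Cauchy–Schwarz with quadratic characters, and we use both tools. Their bounds need each hidden input to be long, whereas ours may be a single bit. We therefore apply Cauchy–Schwarz to the choice of *which position* is changed.

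We find eight-cycles by adapting the counting idea that Chung (1992) used for dense subgraphs of the hypercube. Four-cycles like the one in Section 2.3 would not suffice. The binary strings whose weight is not divisible by three have density about $2/3$ and contain no four-cycle (see Johnson and Entringer, 1989).

## 4 Preliminaries

### 4.1 Trees and syntactic distance

Let $n\ge3$. Gap $t\in\{2,\dots,n\}$ lies between $w_{t-1}$ and $w_t$. We identify each internal node of a binary parse tree with the gap at which it splits. Parse trees are then binary search trees on the set of gaps. A set $K$ of $k$ gaps carries $C_k$ binary search trees.

For a real vector $d$ indexed by $K$, let $\mathrm{tree}(d)$ be its Cartesian tree (Vuillemin, 1980). Its root is the leftmost maximum, and its two sides are built recursively. We say that $d$ *induces* $T$ if $d_s>d_t$ whenever $s$ is a proper ancestor of $t$ in $T$. Equivalently, $\mathrm{tree}(d)=T$ and no tie has to be broken. We use the following standard fact.

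**Fact 4.1.** If $d$ has distinct entries, then $s$ is an ancestor of $t$ in $\mathrm{tree}(d)$ if and only if $d_s$ is the largest entry with index between $s$ and $t$, inclusive.

### 4.2 Masks and accuracy

**Definition 4.2** (Mask). A mask is a family $H=(H_t)_{t=2}^n$ of subsets of $\{1,\dots,n\}$. A distance $d$ *respects* $H$ if each $d_t(w)$ depends only on $n$, $t$ and $(w_i)_{i\notin H_t}$. Gap $t$ is *masked* if $H_t\neq\emptyset$.

A mask describes the entire receptive field of $d_t$, across all layers of a network. Left-to-right parsing with look-ahead $L'$ has $H_t=\{i:i>t+L'\}$. Prediction of $w_t$ from both sides has $H_t=\{t\}$.

Some of our negative results also allow the hidden word to be chosen adaptively. A function of $w$ *skips a word* if it can be computed by reading at most $n-1$ words, choosing each position on the basis of the words already read.

**Definition 4.3** (Accuracy). Let $G$ give positive probability to length $n$. Let $T(w)$ be the unlabeled max-likelihood parse of $w$, with ties resolved in any fixed way. The accuracy of $d$ is the probability, conditioned on length $n$, that $d(w)$ induces $T(w)$.

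All our counterexamples are unambiguous and generate only sentences of length $n$. For them, accuracy at least $p$ is the same as $p$-representation in the sense of Li and Risteski.

A binary tree has $n-2$ *nontrivial* spans, namely those of length between $2$ and $n-1$. The F1 score of two trees is the number of nontrivial spans they share, divided by $n-2$. The expected F1 score of $d$ compares $\mathrm{tree}(d(w))$ with $T(w)$, again conditioned on length $n$.

### 4.3 Transition-based parsing

We use the transitions NT, SHIFT and REDUCE of Dyer et al. (2016), without non-terminal labels. Each tree has one transition sequence. Cutting it after each of the first $n-1$ SHIFTs gives $n$ *segments*. At step $t$, a parser outputs segment $t$ as a function of its earlier segments and of the words that it reads at this step.

## 5 Representational Power under an Arbitrary Mask

The negative results of this section follow from a counting lemma.

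**Lemma 1** (Random grammars). *Let $|\Sigma|=q$. Let $\nu$ be a distribution on trees, and let $\mathrm{score}(o,T)\in[0,1]$ satisfy $\mathbb E_{T\sim\nu}\,\mathrm{score}(o,T)\le\alpha$ for every output $o$. Let $\mathcal F$ be a family of maps from $\Sigma^n$ to outputs, with $\ln|\mathcal F|<2\epsilon^2q^n$. Then there is an unambiguous PCFG, uniform on $\Sigma^n$, on which every $F\in\mathcal F$ has expected score below $\alpha+\epsilon$.*

*Proof.* Draw $T(w)\sim\nu$ independently for each $w$. By Hoeffding's inequality, a fixed $F$ has average score at least $\alpha+\epsilon$ with probability at most $e^{-2\epsilon^2q^n}$. By a union bound, some draw works for all $F\in\mathcal F$.

To realize this draw as a PCFG, give each sentence $w$ a private non-terminal for every non-root node of $T(w)$. Its rule from $S$ has probability $q^{-n}$, and its other rules have probability $1$. ∎

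**Theorem 1** (Exact worst-case accuracy). *Let $K$ be a set of $k$ gaps.*

*(a) Every PCFG that gives positive probability to length $n$ admits a distance of accuracy at least $1/C_k$ in which $d_t$ is constant for $t\in K$ and has full context for $t\notin K$.*

*(b) For every $\epsilon\in(0,1)$ there is an unambiguous PCFG with $O((n/\epsilon)^2\log(n/\epsilon))$ terminals and the following property. If $d_t$ skips a word for every $t\in K$, then $d$ has accuracy below $1/C_k+\epsilon$.*

*Proof.* (a) For each $w$, choose a vector $d^*(w)$ with distinct entries that induces $T(w)$. Let $\tau(w)=\mathrm{tree}(d^*(w)|_K)$. Some value $\tau$ of $\tau(w)$ has probability at least $1/C_k$.

For $t\in K$, let $d_t=\delta_t$, where the $\delta_t$ are distinct positive integers inducing $\tau$. For $t\notin K$, let $B_t$ be the set of gaps in the subtree of $T(w)$ rooted at $t$, and put
$$d_t(w)=\max\big(\{0\}\cup\{\delta_s:s\in K\cap B_t\}\big)+|B_t|/n.$$
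The second term lies strictly between $0$ and $1$.

Suppose that $\tau(w)=\tau$, and let $s$ be a proper ancestor of $t$ in $T(w)$.

- If $s,t\in K$, then Fact 4.1 shows that $s$ is also an ancestor of $t$ in $\tau$. Hence $\delta_s>\delta_t$.
- If $s\in K$ and $t\notin K$, then by the first case the integer part of $d_t$ is at most $\delta_s-1$.
- If $s\notin K$, then the integer part of $d_s$ is at least that of $d_t$, and its fractional part is larger.

In each case $d_s>d_t$, so $d(w)$ induces $T(w)$.

(b) We may assume $k\ge1$. For each binary search tree $\tau$ on $K$, choose a vector on all gaps with distinct entries, positive on $K$ and negative elsewhere, whose restriction to $K$ induces $\tau$. Let $T_\tau$ be its tree. By Fact 4.1, every ancestor relation of $\tau$ holds in $T_\tau$. So any vector $d$ inducing $T_\tau$ has $\mathrm{tree}(d|_K)=\tau$. In particular, the trees $T_\tau$ are distinct.

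Let $\mathcal F$ consist of the maps $w\mapsto\mathrm{tree}(d(w)|_K)$ in which each $d_t$ with $t\in K$ skips a word. We may assume that each such $d_t$ reads exactly $n-1$ distinct positions. It is then a decision tree with $q^{n-1}$ leaves and fewer than $q^{n-1}$ internal nodes, each labeled by a position. Only the relative order of the $M=kq^{n-1}$ leaf values matters, so we may replace them by ranks in $\{1,\dots,M\}$. Therefore
$$\ln|\mathcal F|\le M\ln(nM)\le3n^2q^{n-1}\ln q. \tag{1}$$
This is below $2\epsilon^2q^n$ for some $q=O((n/\epsilon)^2\log(n/\epsilon))$. Apply Lemma 1 with $\nu$ uniform on the trees $T_\tau$, with $\mathrm{score}(\tau,T)=\mathbf 1[T=T_\tau]$, and with $\alpha=1/C_k$. ∎

Taking $K$ to be the set of masked gaps shows that the worst-case accuracy of any mask is $1/C_k$. The same count determines the worst-case F1 score.

**Theorem 2** (Exact worst-case F1). *On every PCFG that gives positive probability to length $n$, some constant distance has expected F1 score at least $2/(n+1)$. For every $\epsilon>0$, there is an unambiguous PCFG on which the expected F1 score is below $2/(n+1)+\epsilon$ whenever every $d_t$ skips a word.*

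*Proof.* Number the word boundaries $0,\dots,n$. For each boundary $v$, the nontrivial spans having $v$ as an endpoint form a binary tree $T^v$. Each nontrivial span belongs to exactly two of these $n+1$ trees. So every tree has average F1 score exactly $2/(n+1)$ against a uniformly random $T^v$.

Averaging over sentences shows that always predicting some fixed $T^v$ achieves the first claim. For the second, apply Lemma 1 with $\nu$ uniform on the trees $T^v$, using (1) with $K$ the set of all gaps. ∎

*Remark.* The results of Sections 5 and 6 also hold for the master forget gates of Shen et al. (2019), if the gates may be arbitrary functions of the visible words. The distance $D-\sum_j\tilde f_{t,j}$ extracted from a gate $\tilde f_t\in[0,1]^D$ sees no more than the gate does. Conversely, the gate $(0,(1+e^{d_t})^{-1},1)$ yields an increasing function of any desired $d_t$.

## 6 Representational Power over a Fixed Vocabulary

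A large vocabulary is necessary in Theorem 1(b), for the following reason.

**Theorem 3** (Checksum parsing). *Suppose that $|H_t|\le1$ for every $t$. Every PCFG with $q$ terminals that gives positive probability to length $n$ admits a distance that respects $H$ and has accuracy at least $1/q$.*

*Proof.* Identify the terminals with $\mathbb Z_q$. For some residue $r$, the event $\sum_iw_i=r$ has probability at least $1/q$. Each masked gap fills in its hidden word so that the sum equals $r$. Each gap then outputs its entry of a fixed vector inducing the parse of the completed sentence. When the sum really is $r$, all the completions are correct. ∎

This strategy makes no attempt to parse the remaining sentences. Our main theorem shows that, asymptotically, nothing better is possible. All implicit constants in this section are absolute.

**Theorem 4** (Optimality of the checksum). *Let $q\ge2$ and $n\ge\max(q,7)$, and let $H$ be any mask with $k\ge1$ masked gaps. On $G_{q,n}$, every distance that respects $H$ has accuracy at most*
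$$\frac1q+O\!\left(\left(q^4\sqrt n/k\right)^{1/8192}\right).$$

The idea is that a set of density above $1/q$ contains many short cycles along the hidden positions. The set can be tailored to the branching directions of any one block so that none of these cycles gives a contradiction there. We show that it cannot be tailored to many blocks at once.

### 6.1 Two tools

The first tool is the standard repeated Cauchy–Schwarz inequality.

**Lemma 2** (Box inequality; see Babai et al., 1992). *Let $t_1,\dots,t_r$ be independent random variables with finite ranges. Let $F,g_1,\dots,g_r$ be real functions of them, where $|g_j|\le1$ and $g_j$ does not depend on $t_j$. If $t_j^0,t_j^1$ are independent copies of $t_j$, then*
$$\Big|\mathbb E\,F\prod_{j}g_j\Big|^{2^r}\le\mathbb E\prod_{\omega\in\{0,1\}^r}F(t_1^{\omega_1},\dots,t_r^{\omega_r}).$$

The second tool says that the branching directions of $G_{q,n}$ look random on small cubes of sentences. Let $\chi$ be the Legendre symbol modulo $P$, and put
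$$\beta_\ell(w)=\chi\big(h(w)^2+\ell^2\big).$$
Since $-1$ is not a square modulo $P$, we have $\beta_\ell(w)=\pm1$. The value $+1$ means that block $\ell$ is left-branching.

We add sentences coordinatewise in $\mathbb Z_q^n$. A *move at position $i$* is a vector $ae_i$ with $a\in\mathbb Z_q\setminus\{0\}$, where $e_i$ is the $i$-th unit vector. Positions $i,i'$ *clash* if $ia\equiv i'a'\pmod P$ for some integers $a,a'$ with $0<|a|,|a'|<q$. Each position clashes with itself, and with at most $4q^2$ positions in all.

**Lemma 3** (Cube averages). *Let $I$ be a set of at most $16$ positions, no two of which clash, and let $1\le r\le8$. Let $u_1^0,u_1^1,\dots,u_r^0,u_r^1$ be moves at distinct positions of $I$, except that $u_1^0$ may be zero. Fix a block $\ell$. Let $\Psi(z)$ be a product of at most $256$ factors $\beta_{\ell'}(z+y)$, each with $\ell'\ne\ell$ and $y$ supported on $I$. For uniform $z\in\mathbb Z_q^n$,*
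$$\Big|\mathbb E_z\,\Psi(z)\prod_{\omega\in\{0,1\}^r}\beta_\ell\Big(z+\sum_ju_j^{\omega_j}\Big)\Big|=O(1/m).$$

*Proof.* Condition on the coordinates of $z$ in $I$. For $y$ supported on $I$, the shift $\delta(y)=h(z+y)-h(z)$ is now a constant. It is additive over vectors with disjoint supports. A move at $i$ has shift $ia$ for an integer $a$ with $0<|a|<q$. This shift is nonzero modulo $P$, and the positions do not clash, so $\delta(u_j^0)\ne\delta(u_j^1)$ for all $j$.

The product in the lemma equals $\chi(Q(h(z)))$, where $Q(X)$ is a product of at most $512$ quadratics of the form $(X+\delta)^2+\ell'^2$. These quadratics are irreducible. They are distinct for distinct pairs $(\delta,\ell')$, because $1\le\ell'\le m<P/2$.

We claim that $Q$ is not a square. Let $\zeta$ be a primitive $P$-th root of unity in a field of characteristic two. Then
$$\sum_\omega\zeta^{\sum_j\delta(u_j^{\omega_j})}=\prod_j\big(\zeta^{\delta(u_j^0)}+\zeta^{\delta(u_j^1)}\big)\ne0.$$
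So some residue $\delta$ occurs an odd number of times among the sums $\sum_j\delta(u_j^{\omega_j})$. The quadratic $(X+\delta)^2+\ell^2$ cannot come from $\Psi$, so it has odd multiplicity in $Q$. This proves the claim.

Weil's bound states that a monic non-square $Q$ satisfies $|\sum_{X\in\mathbb F_P}\chi(Q(X))|\le(\deg Q-1)\sqrt P$ (Lidl and Niederreiter, 1997, Theorem 5.41). If $h(z)$ were uniform, the expectation would therefore be $O(P^{-1/2})=O(1/m)$.

It remains to show that $h(z)$ is nearly uniform. For nonzero $\xi\in\mathbb F_P$, its conditional distribution has a Fourier coefficient at $\xi$ of modulus
$$\prod_{i\notin I}\frac{|\sin(\pi q\xi i/P)|}{q\,|\sin(\pi\xi i/P)|}.$$
Every factor is at most $1$. The residues $\xi i$ are distinct and nonzero, so at most $2P/5\le4n/5$ of them lie within $P/5$ of zero. Each of the others gives a factor of at most $1/(2\sin(\pi/5))<0.9$. By Fourier inversion, $h(z)$ is within total variation distance $P\cdot0.9^{\,n/5-16}=O(1/m)$ of uniform. ∎

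### 6.2 Proof of Theorem 4

Put $\mu=k/(3m)$, so that $\mu\le m$. We may assume $\mu\ge q^4$, since the bound is trivial otherwise.

Let $A\subseteq\mathbb Z_q^n$ be the set of correctly parsed sentences. Let $f$ be its indicator and $p=\mathbb Ef$ the accuracy. Assume $p>1/q$, and put $\eta=(p-1/q)^2$. It suffices to prove
$$\eta=O\big((q^4/\mu)^{1/4096}\big). \tag{2}$$
Throughout, $x$, $v$ and $z$ denote uniformly random sentences.

**A frequent move at each position.** Fix a position $i$. The average $\mathbb E_x\mathbb E_{a\in\mathbb Z_q}f(x)f(x+ae_i)$ is the mean squared density of $A$ on lines in direction $i$. It is therefore at least $p^2$. The term $a=0$ contributes $p/q$, and $p^2-p/q\ge\eta$. So there is a move $u(i)$ at $i$ with
$$\mathbb E_xf(x)f(x+u(i))=\mathbb E_xf(x)f(x-u(i))\ge\eta. \tag{3}$$

**What correctness requires.** Call a gap *inner* if both its words are in the same block. A correct distance increases along the inner gaps of a left-branching block, and decreases along those of a right-branching one. So for $w\in A$ and inner gaps $s\ne t$ of block $\ell$,
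$$\operatorname{sgn}\big(d_t(w)-d_s(w)\big)=\beta_\ell(w)\operatorname{sgn}(t-s). \tag{4}$$

**Three cases.** Call a block *heavy* if at least $\mu$ of its inner gaps are masked. The other blocks contain at most $m\mu=k/3$ masked inner gaps, and fewer than $m\le k/3$ gaps are not inner. Hence there are at least $(k/3)/m=\mu$ heavy blocks.

Choose a position $i(t)\in H_t$ for each masked gap $t$. Say that a block *repeats* position $i$ if two of its masked inner gaps have $i(t)=i$. Either at least $\mu/2$ heavy blocks repeat no position, or at least $\mu/2$ blocks repeat some position. In the second situation, pick one repeated position per block and apply the pigeonhole principle. We obtain a set $\mathcal L$ of blocks of one of the following kinds.

1. $|\mathcal L|\ge\sqrt{\mu/2}$, and all its blocks repeat the same position $i$.
2. $|\mathcal L|\ge\sqrt{\mu/2}$, and its blocks repeat pairwise different positions $i_\ell$.
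3. $|\mathcal L|\ge\mu/2$, and its blocks are heavy and repeat no position.

If block $\ell$ repeats $i$, then a move at $i$ leaves two of its distances unchanged. By (4),
$$\beta_\ell(x)=\beta_\ell(x-u(i))\qquad\text{whenever } x\in A\text{ and }x-u(i)\in A. \tag{5}$$
Below, $\ell$ and $\ell'$ are independent and uniform on $\mathcal L$.

**Case 1.** Write $u=u(i)$. By (3) and (5),
$$\eta\le\mathbb E_x\big(\mathbb E_\ell\,\beta_\ell(x)\beta_\ell(x-u)\big)^2\le1/|\mathcal L|+O(1/m).$$
The last step expands the square and applies Lemma 3, with $r=1$, to the terms $\ell\neq\ell'$. This gives (2).

**Case 2.** Write $u_\ell=u(i_\ell)$. By (3) and (5),
$$\eta\le\mathbb E_x\,f(x)\,\mathbb E_\ell\,f(x-u_\ell)\beta_\ell(x)\beta_\ell(x-u_\ell).$$
Apply Cauchy–Schwarz in $x$ to remove $f(x)$, and then substitute $x=z+u_\ell+u_{\ell'}$. This gives
$$\eta^2\le\mathbb E_z\mathbb E_{\ell,\ell'}\,f(z+u_{\ell'})f(z+u_\ell)\,F_z(\ell,\ell'),$$
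where
$$F_z(\ell,\ell')=\beta_\ell(z+u_\ell+u_{\ell'})\,\beta_\ell(z+u_{\ell'})\,\beta_{\ell'}(z+u_\ell+u_{\ell'})\,\beta_{\ell'}(z+u_\ell).$$
Lemma 2 with $r=2$, together with Jensen's inequality in $z$, yields
$$\eta^8\le\mathbb E_{\ell_0,\ell_1,\ell'_0,\ell'_1}\,\mathbb E_z\prod_{a,b\in\{0,1\}}F_z(\ell_a,\ell'_b).$$
Except with probability $O(q^2/|\mathcal L|)$, no two of the four repeated positions clash, and in particular the four blocks are distinct. The factors belonging to block $\ell_0$ are then exactly $\beta_{\ell_0}(z+y+y')$ for $y\in\{0,u_{\ell_0}\}$ and $y'\in\{u_{\ell'_0},u_{\ell'_1}\}$. Lemma 3 bounds the inner expectation by $O(1/m)$. Hence $\eta^8=O(q^2/\sqrt\mu)$, which gives (2).

**Case 3.** This is the main case. In Steps 1 to 3 we fix one block $\ell\in\mathcal L$. Gaps are drawn uniformly and independently from its masked inner gaps, and we write $u_t=u(i(t))$.

*Step 1: $A$ contains many eight-cycles.* By (3) and Cauchy–Schwarz,
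$$\mathbb E_x\mathbb E_{s,t}\,f(x)f(x-u_s)f(x-u_t)\ge\eta^2.$$
Substitute $x=v+u_s+u_t$. The product becomes
$$M_v(s,t)=f(v+u_s+u_t)f(v+u_s)f(v+u_t),$$
which is a symmetric $0/1$ matrix for each $v$. Draw four gaps $t_1,\dots,t_4$, with indices modulo $4$, and define eight points
$$x_j=v+u_{t_j},\qquad y_j=v+u_{t_j}+u_{t_{j+1}}.$$
Lemma 2 with $r=2$ and Jensen's inequality give
$$\mathbb E\prod_{j=1}^4f(x_j)f(y_j)=\mathbb E\prod_{j=1}^4M_v(t_j,t_{j+1})\ge\big(\mathbb E\,M_v(s,t)\big)^4\ge\eta^8. \tag{6}$$

*Step 2: one pattern of branching directions is impossible.* Put $\sigma_j=\operatorname{sgn}(t_{j+1}-t_{j-1})$ and $\sigma'_j=\operatorname{sgn}(t_j-t_{j+1})$. Consider
$$\Pi=\prod_{j=1}^4f(x_j)\big(1+\sigma_j\beta_\ell(x_j)\big)\,f(y_j)\big(1+\sigma'_j\beta_\ell(y_j)\big).$$
Suppose that the four gaps are distinct and $\Pi\ne0$. Then all eight points lie in $A$, with $\beta_\ell(x_j)=\sigma_j$ and $\beta_\ell(y_j)=\sigma'_j$. Now $y_j=x_j+u_{t_{j+1}}=x_{j+1}+u_{t_j}$, and adding $u_t$ does not change $d_t$. With (4), this gives
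$$d_{t_{j-1}}(x_j)<d_{t_{j+1}}(x_j)=d_{t_{j+1}}(y_j)<d_{t_j}(y_j)=d_{t_j}(x_{j+1})$$
for every $j$. The last term is the first term with $j$ replaced by $j+1$, so going around the cycle gives a contradiction.

Thus $\Pi=0$ unless two of the gaps coincide, which has probability at most $6/\mu$. Since $0\le\Pi\le256$, we have $\mathbb E\,\Pi\le1536/\mu$.

*Step 3: $A$ correlates with a function attached to block $\ell$.* We may assume $\eta^8\ge3072/\mu$, since otherwise (2) holds. Expand the eight parentheses in $\Pi$. The term containing no $\beta_\ell$ has expectation at least $\eta^8$ by (6). So one of the other $255$ terms has expectation of absolute value at least $\eta^8/510$.

Fix such a term, and let $x$ be one of the eight points at which it has a factor $\beta_\ell$. Put $\kappa_j=1$ if $u_{t_j}$ appears in the definition of this point, and $\kappa_j=-1$ otherwise. Each of the other seven points has the form
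$$x-\sum_{j\in J}\kappa_ju_{t_j}\qquad\text{for some nonempty }J\subseteq\{1,2,3,4\}. \tag{7}$$
For fixed gaps, the change of variables from $v$ to $x$ is a translation. We conclude that
$$\mathbb E_x\,f(x)\Phi_\ell(x)\ge\eta^8/510,\qquad \Phi_\ell(x)=\pm\,\beta_\ell(x)\,\mathbb E_{t_1,\dots,t_4}R_\ell(x,t_1,\dots,t_4). \tag{8}$$
Here $R_\ell$ is a product of factors of absolute value at most $1$. Each factor is either a sign depending on only two of the gaps, or the value of $f$ or $\beta_\ell$ at a point of the form (7).

*Step 4: different blocks give nearly orthogonal functions.* Let $\ell\ne\ell'$. Denote the gaps and signs belonging to $\ell'$ by $t_5,\dots,t_8$ and $\kappa_5,\dots,\kappa_8$. In
$$\mathbb E_x\,\Phi_\ell(x)\Phi_{\ell'}(x)=\pm\,\mathbb E_{t_1,\dots,t_8}\mathbb E_x\,\beta_\ell(x)\beta_{\ell'}(x)\,R_\ell R_{\ell'},$$
substitute $x=z+\sum_{j=1}^8\kappa_ju_{t_j}$.

For fixed $z$, a point of the form (7) no longer depends on $t_j$ for $j\in J$. The same holds for the points belonging to $\ell'$. So every factor of $R_\ell R_{\ell'}$, including each sign, is independent of at least one of the eight gaps. Grouping the factors accordingly, we apply Lemma 2 with $r=8$ and then Jensen's inequality:
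$$\big|\mathbb E_x\,\Phi_\ell\Phi_{\ell'}\big|^{256}\le\mathbb E_{(t_j^0,t_j^1)_j}\,\mathbb E_z\prod_{\omega\in\{0,1\}^8}(\beta_\ell\beta_{\ell'})\Big(z+\sum_{j=1}^8\kappa_ju_{t_j^{\omega_j}}\Big).$$
The sixteen positions $i(t_j^0),i(t_j^1)$ are independent. Each takes any given value with probability at most $1/\mu$, because both blocks are heavy and repeat no position. So two of them clash with probability $O(q^2/\mu)$. When none clash, Lemma 3 bounds the inner expectation by $O(1/m)$. Therefore
$$\big|\mathbb E_x\,\Phi_\ell\Phi_{\ell'}\big|=O\big((q^2/\mu)^{1/256}\big).$$

*Step 5: $A$ cannot correlate with all of them.* Average (8) over $\ell\in\mathcal L$ and apply Cauchy–Schwarz:
$$\Big(\frac{\eta^8}{510}\Big)^2\le\mathbb E_x\big(\mathbb E_\ell\,\Phi_\ell(x)\big)^2\le\frac2\mu+O\big((q^2/\mu)^{1/256}\big).$$
Hence $\eta=O((q^2/\mu)^{1/4096})$. This proves (2) in the last case, and with it Theorem 4. ∎

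*Remark.* The grammar $G_{q,n}$ does not depend on the mask, so the parser may choose its hidden positions after seeing the grammar. Unlike Theorem 1(b), however, Theorem 4 does not cover hidden positions chosen adaptively from the sentence.

## 7 Representational Power of Transition-Based Parsing

We return to an unrestricted vocabulary and to the model of Section 4.3.

**Theorem 5** (Exact worst-case accuracy for transitions). *On every PCFG that gives positive probability to length $n$, some transition-based parser that reads no words has accuracy at least $1/C_{n-1}$. For every $\epsilon>0$, there is an unambiguous PCFG with the following property. If a parser skips a word at every step, for every history of earlier segments, then its accuracy is below $1/C_{n-1}+\epsilon$.*

*Proof.* For the first claim, always output the transitions of the most probable tree.

For the second, write $C=C_{n-1}$. View a parser as a map from sentences to trees, with an extra output $\bot$ for invalid transition sequences. At each of the $n$ steps, at most $C$ histories can be extended to a valid sequence. Each of these has at most $C$ valid next segments, and every other segment leads to $\bot$.

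The map is therefore determined by at most $nC$ decision trees of depth $n-1$, each with at most $C+1$ possible leaf labels. The number of such maps is at most $(n(C+1))^{nCq^{n-1}}$. Its logarithm is below $2\epsilon^2q^n$ once $q$ is large. Apply Lemma 1 with $\nu$ uniform on all trees and with exact match as the score. ∎

*Remark.* The absence of labels matters. A parser that could emit arbitrary unscored labels could use them to pass words from one step to the next.

## 8 Conclusion

The full-context theorem of Li and Risteski can be relaxed at exactly one gap. Beyond that, the worst-case accuracy is $1/C_k$ for $k$ masked gaps, regardless of which words are hidden or how many. With $q$ terminals and one fixed hidden position per distance, the worst-case accuracy tends to $1/q$ as sentences grow. A checksum attains this value, and an explicit grammar of polynomial size shows that the limit cannot be improved.

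Several questions remain. The exponent in Theorem 4 is presumably far from optimal. We do not know whether adaptively chosen hidden words allow a limit above $1/q$. We also do not know whether grammars of polynomial size can force the F1 score of Theorem 2 when each distance misses a different word.
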